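# The Exact Number of Machines for One-Shot Distributed Testing, and the Price of Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sample of size $n$ from an $s$-sparse linear model in dimension $d$ is split over $k$ machines, each of which sends one message of about $d$ numbers. Divide and conquer is known to match the full sample when $k$ is below $\sqrt n/s$. We determine how far any one-shot procedure can go, up to factors $n^{o(1)}$ and for $d$ a large power of $n$. A coefficient can be tested with full-sample efficiency up to $k^*=\max\{n/s^2,\ n^{2/3}/s\}$, and beyond $k^*$ no test has power at the root-$n$ scale. Under the planted clique conjecture, polynomial-time tests cannot pass $n/s^2$, and polynomial-time estimators stop exactly at $\sqrt n/s$, although unrestricted estimators do not. We also find the polynomial-time estimation rate for all longer messages. The lower bounds follow from one theorem, which hides the relevant part of the design covariance among decoys.

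## 1 Introduction

When a dataset is spread over many machines, the cheapest way to analyze it is to let each machine send one short summary. The basic question about such a divide and conquer (DC) scheme is how many machines it can use before it loses accuracy.

Battey, Fan, Liu, Lu and Zhu (2015) studied this question for sparse regression. Ignoring logarithms, their DC Wald and score tests are as efficient as the full-sample tests when $k\ll\sqrt n/s$. Their averaged debiased Lasso, proposed independently by Lee et al. (2017), attains the full-sample estimation rate in the same range. These are guarantees for particular procedures. They leave open whether the restriction comes from averaging, from the single round of communication, or from the need to compute quickly.

We separate these three causes. For messages of nearly linear length and $s\ll\sqrt n$, the largest admissible $k$ is as follows.

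| | Battey et al. | Polynomial time | Unrestricted |
|---|---|---|---|
| Testing | $\sqrt n/s$ | exactly $n/s^2$ if $s\ll n^{1/4}$; always between $(n/s^2)^{3/4}$ and $n/s^2$ | exactly $\max\{n/s^2,\ n^{2/3}/s\}$ |
| Estimation | $\sqrt n/s$ | exactly $\sqrt n/s$ | at least $\sqrt{n/s}$ |

The last column is unconditional. The impossibility results in the middle column assume the planted clique conjecture. For testing, the known limit can therefore be squared, and a second regime begins at $s=n^{1/3}$. For estimation, the known limit is optimal for a computational reason. Both problems are easy to compute on the pooled sample, so the computational barrier is created by dividing the data.

Among related work, Wang et al. (2017) and Jordan et al. (2019) relax the restriction on $k$ by using several rounds, and Fonseca and Nadler (2023) shorten the messages in two rounds under a signal strength condition. The lower bounds of Braverman et al. (2016) and Acharya et al. (2022) concern known designs or sparse means, and give only the full-sample rate once a machine may send $d$ numbers. Shamir (2014) and Dagan and Shamir (2018) show that detecting a very weak correlation can need more than linear communication. Our computational bounds build on the reductions from planted clique to sparse principal components begun by Berthet and Rigollet (2013). They also use the principle, going back to Yao (1982), that efficient algorithms cannot compress data which merely look incompressible. Other borrowed ideas are credited where they occur.

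Section 2 gives the framework. Section 3 treats testing, Section 4 treats estimation, and Section 5 discusses what remains open. The main proofs are in Section 6, with technical lemmas in the appendices.

## 2 Background and Notation

### 2.1 Generic Notation

All limits are as $n\to\infty$, and $\Lambda=\log n$. We write $a\ll b$ if $a\le n^{-\epsilon}b$ for some fixed $\epsilon>0$ and all large $n$. We write $a\lessapprox b$ if $a\le n^{o(1)}b$. For random $a$, these bounds hold with probability tending to one, uniformly over the model. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$.

The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|x\|_{(t)}$ is the Euclidean norm of the $t$ entries of $x$ largest in magnitude. The entrywise product $\circ$ satisfies $\|A\circ A'\|\le\|A\|\|A'\|$. The average over machines is $\operatorname{avg}_j$, and $I(\cdot\,;\cdot)$ is mutual information.

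### 2.2 The One-Shot Framework

Each of $k$ machines holds $m=n/k$ observations.

**Condition 2.1.** The observations are i.i.d. copies of $(X,Y)$, where $X\sim N(0,\Sigma)$ in $\mathbb R^d$, $Y=X^\top\beta+\varepsilon$, and $\varepsilon\sim N(0,\sigma^2)$ is independent of $X$. The parameter belongs to the class $\mathcal P$ on which $\|\beta\|_0\le s$, $\|\beta\|\le1$, $\sigma\in[1/2,1]$, the eigenvalues of $\Sigma$ lie in $[1/2,2]$, and the first row of $\Theta=\Sigma^{-1}$ has at most $s$ nonzero entries.

The last requirement corresponds to $s_1\le s$ in the likelihood-based tests of Battey et al. Our upper bounds for estimation do not use it. Our lower bounds hold even if every row of $\Theta$ is $s$-sparse.

**Condition 2.2.** $1\ll s\ll m$ and $n\le d\le n^{O(1)}$.

Both conditions are assumed throughout. In a *one-shot protocol*, each machine sends $B$ bits computed from its data and a shared random seed. A center with no data of its own computes the output from the messages and the seed. The protocol is *polynomial-time* if these maps are Boolean circuits of size $n^{O(1)}$ that read the data to $n^{O(1)}$ binary digits.

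The next condition is the planted clique conjecture for circuits. It is assumed only where stated.

**Condition 2.3.** Let $K\le N^{1/2-\alpha}$ for a fixed $\alpha>0$. No randomized circuits of size $N^{O(1)}$ distinguish $G(N,1/2)$ from the same graph with a random $K$-clique added, with both error probabilities tending to zero along a subsequence.

## 3 Divide and Conquer Hypothesis Tests

We test hypotheses about $\beta_1$. Set
$$k^*=\max\{n/s^2,\ n^{2/3}/s\}.$$

### 3.1 Two Wald Type Constructions

Write $X=(T,Z)$, with $T$ the first coordinate. Regress $R\in\{T,Y\}$ on $Z$ to get $R=Z^\top\varphi_R+\xi_R$. The vector $\varphi_R$ is $2s$-sparse and $\xi_R$ is independent of $Z$. With $C(R,R')=\mathbb E\,\xi_R\xi_{R'}$, we have $\beta_1=C(T,Y)/C(T,T)$. It therefore suffices to estimate $C(R,R')$. We abbreviate the coefficients and residuals of $R,R'$ by $\varphi,\varphi'$ and $\xi,\xi'$.

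Each machine sets aside a bounded number of auxiliary blocks of size $m_1=\lfloor m/\Lambda\rfloor$. The remaining $m_0\sim m$ observations form its main block. The auxiliary blocks give sparse local estimates $\hat\varphi_j,\hat\varphi'_j$, and they let the center compute better estimates $\bar\varphi,\bar\varphi'$ (Lemma B.1). On the main block of machine $j$, define
$$C_j(x,x')=\frac1{m_0}\sum_i(R_i-Z_i^\top x)(R'_i-Z_i^\top x').$$
Following the double machine learning approach of Chernozhukov et al. (2018), one would use $\operatorname{avg}_jC_j(\bar\varphi,\bar\varphi')$. This is unavailable, because the machines never see $\bar\varphi$ or $\bar\varphi'$. We give two substitutes.

In the first, machine $j$ sends its local estimates, the value and both gradients of $C_j$ at those estimates, and one row $Z_{j1}$ of its main block. If $\hat\Sigma_j$ is the sample covariance of $Z$ on that block, the center can compute
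$$\hat C=\operatorname{avg}_j\Big[C_j(\bar\varphi,\bar\varphi')+(\bar\varphi-\hat\varphi_j)^\top(Z_{j1}Z_{j1}^\top-\hat\Sigma_j)(\bar\varphi'-\hat\varphi_j')\Big],\tag{1}$$
since $\hat\Sigma_j$ cancels. This is a control variate of the kind used by Johnson and Zhang (2013).

In the second, machine $j$ sends the affine function $C_j(\cdot,\hat\varphi'_j)$, and the center computes
$$\hat C=\operatorname{avg}_jC_j(\bar\varphi,\hat\varphi'_j)-\langle\hat h,\tilde\varphi-\bar\varphi\rangle.\tag{2}$$
The inner product estimates the bias of the first term. The vector $\tilde\varphi$ is an averaged debiased estimate, designed to have very small bias in the direction $\hat h$. Both are defined in Section 6.1.

In either case put
$$\bar\beta_1=\frac{\hat C(T,Y)}{\hat C(T,T)},\qquad \bar V=\frac{\hat C(Y,Y)}{\hat C(T,T)}-\bar\beta_1^2.$$

**Theorem 3.1.** Suppose $s\ll\sqrt n$ and $k\ll k^*$. There is a one-shot protocol with $B=O(d\log n)$ such that, uniformly over $\mathcal P$,
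$$\bar V=\sigma^2\Theta_{11}+o_{\mathbb P}(1),\qquad \sqrt n\,(\bar\beta_1-\beta_1)/\sqrt{\bar V}\leadsto N(0,1).$$
The protocol is polynomial-time if $s\ll n^{1/4}$ or if $k\ll(n/s^2)^{3/4}$.

The resulting Wald test has the same asymptotic level and local power as the full-sample test. The restriction on $s$ is the usual one for root-$n$ inference on the pooled data (Cai and Guo, 2017).

### 3.2 The Limit on the Number of Machines

**Theorem 3.2.** Suppose $d\ge n^{35}$ and $B\lessapprox d$.

(a) If $k\gg k^*$, there is $\delta_n\gg n^{-1/2}$ such that every one-shot test $\hat\theta\in\{0,1\}$ satisfies
$$\liminf_{n\to\infty}\Big[\sup_{\mathcal P:\ \beta_1=0}\mathbb P(\hat\theta=1)+\sup_{\mathcal P:\ |\beta_1|\ge\delta_n}\mathbb P(\hat\theta=0)\Big]\ge1.$$

(b) Under Condition 2.3, the same conclusion holds for polynomial-time tests as soon as $k\gg n/s^2$.

**Remark 3.3.** When $s=n^{0.1}$, the limit rises from $n^{0.4}$ to exactly $n^{0.8}$ and is reached in polynomial time. When $s=n^{0.4}$, it rises from $n^{0.1}$ to exactly $n^{4/15}$, but polynomial-time tests cannot pass $n^{0.2}$.

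## 4 Accuracy of Distributed Estimation

For estimation we obtain the whole polynomial-time tradeoff between accuracy and message length. Define
$$\psi_n=\frac sn+\min\Big\{\frac{s^3}{m^2},\ \frac sm,\ \frac{s^2d}{nB}\Big\}.$$

**Theorem 4.1.** Suppose $B\ge d\log^2n$.

(a) Some polynomial-time one-shot protocol achieves $\|\hat\beta-\beta\|^2\lessapprox\psi_n$.

(b) If $d\ge n^{35}$ and Condition 2.3 holds, then for every polynomial-time one-shot protocol and every $\epsilon>0$,
$$\sup_{\mathcal P}\mathbb P\big(\|\hat\beta-\beta\|^2\ge n^{-\epsilon}\psi_n\big)\to1.$$

(c) Some unrestricted one-shot protocol achieves $\|\hat\beta-\beta\|^2\lessapprox s/n+s^2/m^2$.

The three terms in the minimum come from averaging debiased Lassos, from using one machine, and from forwarding some rows of the design. Part (b) says that no efficient method improves on the best of the three.

**Corollary 4.2.** Under the assumptions of (b), suppose $B\lessapprox d$. A polynomial-time one-shot protocol can achieve $\|\hat\beta-\beta\|^2\lessapprox s/n$ if and only if $k\lessapprox\max\{1,\sqrt n/s\}$. An unrestricted protocol can do so whenever $k\lessapprox\sqrt{n/s}$.

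This follows from (c) and the identity $n\psi_n/s=1+\min\{k^2s^2/n,\ k,\ sd/B\}$.

## 5 Discussion

Under averaging, testing and estimation tolerate nearly the same number of machines. Their true limits differ by a power of $n$. The gain for testing uses messages of $O(d)$ numbers, the budget that DC estimation already needs, whereas an averaged test statistic needs only $O(1)$ numbers.

Our results ignore factors $n^{o(1)}$, and the upper bounds use Gaussian design. The lower bounds use the absence of feedback and of data at the center. They also need $d\ge n^{35}$, an exponent we have not optimized. This is enough to rule out any better limit on $k$ that depends on $d$ only through $\log d$, as the known limits do, but moderate dimensions remain open. For $s$ above $n^{1/4}$, we have not located the polynomial-time testing limit between $(n/s^2)^{3/4}$ and $n/s^2$.

## 6 Proofs

### 6.1 Proofs for Section 3.1

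**Proof of Theorem 3.1.** Here $\Sigma$ denotes the covariance of $Z$. Put $\omega=\Lambda^2\sqrt{s/m}$ and $\zeta=\Lambda^2/\sqrt n$. By fact (F1) of Appendix B, we may assume that all local estimates are $2s$-sparse and within $\omega$ of their targets. It suffices to prove
$$\hat C(R,R')=\frac1{km_0}\sum_i\xi_i\xi_i'+o_{\mathbb P}(n^{-1/2}),\tag{3}$$
where the sum runs over the main blocks. Indeed, $\xi_Y=\beta_1\xi_T+\varepsilon$ and $\operatorname{Var}\xi_T=1/\Theta_{11}$, so (3) and the central limit theorem give both claims.

*The case $k\ll n/s^2$.* We use (1). By Lemma B.1(b) with $r=1$ and Lemma B.1(c), the squared errors of $\bar\varphi,\bar\varphi'$ can be made
$$\lessapprox\frac sn+\min\Big\{\frac{s^2}n,\frac{s^2}{m^2}\Big\}\le\frac sn+\frac{s^2}{m\sqrt n}\ll n^{-1/2}.$$
Squared error $\ll n^{-1/2}$ is achieved in polynomial time by part (b) if $s\ll n^{1/4}$, and by part (a) if $k\ll(n/s^2)^{3/4}$. Using a local estimate whenever its bound is smaller, we may also assume errors $\lessapprox\omega$.

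Condition on the auxiliary blocks. The difference between $\operatorname{avg}_jC_j(\bar\varphi,\bar\varphi')$ and the leading term of (3) has mean $(\varphi-\bar\varphi)^\top\Sigma(\varphi'-\bar\varphi')=o(n^{-1/2})$ and variance $o(1/n)$. The averaged second term of (1) has mean zero and variance $\lessapprox\omega^4/k\lessapprox s^2/(mn)\ll1/n$. This proves (3).

*The case $s>n^{1/3}$ and $k\ll n^{2/3}/s$.* This is the only other case, because $k^*=n/s^2$ when $s\le n^{1/3}$. We use (2). Now $\omega^3\ll n^{-1/2}$, and Lemma B.1(c) makes $e=\varphi-\bar\varphi$ a $4s$-sparse vector with $\|e\|^2\lessapprox s/n$. Let
$$\bar v=\varphi'-\operatorname{avg}_j\hat\varphi'_j,\qquad \mu=\Sigma\bar v,\qquad \mathcal U=\{u:\|u\|\le\omega,\ \|u\|_1\le2\sqrt s\,\omega\}.$$
Then $\bar v\in\mathcal U$. The same mean and variance calculation gives
$$\operatorname{avg}_jC_j(\bar\varphi,\hat\varphi_j')=\frac1{km_0}\sum_i\xi_i\xi'_i+\langle\mu,e\rangle+o_{\mathbb P}(n^{-1/2}).$$
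We must therefore estimate $\langle\mu,e\rangle$.

Put $\lambda=n^{-\epsilon}/s$ and $t=4s+\lceil32\omega^2/\lambda^2\rceil$. We have $t/m\lessapprox s/m+n^{2\epsilon}s^3/m^2$, while $s^3/m^2\le sn^{-2/3}$ and $s^4/m^3\le s/n$. For a small fixed $\epsilon$ it follows that
$$\zeta\ll\lambda,\qquad t\ll m,\qquad\omega^2t/m\ll n^{-1/2}.\tag{4}$$
Let $F(x)=x\chi(x/\lambda)$, where $\chi$ is a fixed smooth function into $[0,1]$ that vanishes on $[-1,1]$ and equals one outside $[-2,2]$. Then $|F(x)-x|\le2\lambda$ and $|F^{(l)}|\le C_l\lambda^{1-l}$ for $l\ge1$. We apply $F$ entrywise. If $\|\Sigma'\|\le2$ and $u\in\mathcal U$, at most $16\omega^2/\lambda^2\le t/2$ entries of $\Sigma'u$ exceed $\lambda/2$ in magnitude.

*Construction of $\tilde\varphi$.* On a fresh block with sample covariance $\hat\Sigma_j$, machine $j$ forms the confidence set
$$\mathcal C_j=\Big\{\Sigma':\|\Sigma'\|\le2,\ \sup_{u\in\mathcal U}\|(\Sigma'-\hat\Sigma_j)u\|_{(t)}\le\Lambda^2\omega\sqrt{t/m}\Big\}.$$
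It takes $M_j$ to be the matrix $M$ of least Frobenius norm such that
$$x^\top M\hat\Sigma_jM^\top x\le4,\qquad\|(I-M\hat\Sigma_j)v\|_{(t)}\le\Lambda^2\sqrt{t/m},\tag{5}$$
$$|F(\Sigma'u)^\top(I-M\hat\Sigma_j)v|\le\Lambda^5\omega\big(\sqrt{s/m}+t/m\big),\tag{6}$$
for all $t$-sparse unit $x$, all $4s$-sparse unit $v$, all $u\in\mathcal U$ and all $\Sigma'\in\mathcal C_j$.

We check that $M=\Sigma^{-1}$ is feasible on all machines with probability tending to one. Fact (F2) gives $\Sigma\in\mathcal C_j$ and (5). It also gives (6) for $\Sigma'=\Sigma$, with $\Lambda^2$ in place of $\Lambda^5$, because $\Sigma^{-1}F(\Sigma\,\mathcal U)$ is a Lipschitz image of $\mathcal U$. For any other $\Sigma'\in\mathcal C_j$, the vector $F(\Sigma'u)-F(\Sigma u)$ is $t$-sparse with norm at most $C\Lambda^2\omega\sqrt{t/m}$. The second bound in (5) then gives (6).

Let $\tilde\varphi=\varphi+b+W$ be the averaged debiased estimate (13) formed with these matrices, where $b$ is its bias term and $W$ its noise term. Put $h=F(\mu)$. By (4)–(6),
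$$\|b\|_{(t)}\ll1,\qquad|\langle h,b\rangle|\lessapprox\omega^2(\omega+t/m)\ll n^{-1/2}.\tag{7}$$

*Construction of $\hat h$.* Fix a large integer $p$. On each of $p+1$ further blocks, average $Z_i(R_i'-Z_i^\top\hat\varphi'_j)$ over observations and machines. Given the local estimates, the resulting vectors $\hat\mu_0,\dots,\hat\mu_p$ are independent, with mean $\mu$ and covariance at most $\zeta^2I$. Bernstein's inequality gives $\|\hat\mu_i-\mu\|_\infty\le\zeta$ with probability tending to one. Using a Taylor expansion with independent copies, as in Nemirovski (2000), set
$$\hat h=\sum_{l=0}^p\frac1{l!}\,F^{(l)}(\hat\mu_0)\circ(\hat\mu_1-\hat\mu_0)\circ\cdots\circ(\hat\mu_l-\hat\mu_0).$$
Then $\hat h$ is supported on $J=\{a:|\mu_a|>\lambda/2\}$ and $\|\hat h-h\|_\infty\le C\zeta$. Hence $\|\hat h\|\le3\omega$.

*The error.* We have
$$\langle\hat h,\tilde\varphi-\bar\varphi\rangle-\langle\mu,e\rangle=\langle\hat h-\mu,e\rangle+\langle\hat h,W\rangle+\langle h,b\rangle+\langle\hat h-h,b\rangle.$$
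The first term is at most $C\lambda\|e\|_1\lessapprox n^{-1/2-\epsilon}$ in magnitude. The second is conditionally centered Gaussian with standard deviation $O(\zeta\omega)\ll n^{-1/2}$, by (5). The third is bounded in (7).

For the fourth, condition on everything except $\hat\mu_1,\dots,\hat\mu_p$. The mean of $\hat h_a$ is the Taylor polynomial of $F$ at $\hat\mu_{0,a}$, evaluated at $\mu_a$. So the mean of the fourth term is $O(\sqrt t\,(\zeta/\lambda)^{p+1})$, which is $O(1/n)$ for large $p$. Its centered part is a sum, over nonempty $A\subseteq\{1,\dots,p\}$, of
$$\sum_{a\in J}b_a\,c_{A,a}\prod_{i\in A}(\hat\mu_i-\mu)_a,\qquad|c_{A,a}|\le C\lambda^{1-|A|}.$$
The covariance matrix of the products is an entrywise product of $|A|$ matrices of norm at most $\zeta^2$. Each such sum therefore has variance at most $C\zeta^2\|b\|_{(t)}^2\ll1/n$. This proves (3).

Each machine sends $O(d)$ numbers, which are polynomially bounded with high probability. All bounds above and in Appendix B tolerate errors $n^{-C}$ in these numbers for large $C$. So $O(d\log n)$ bits suffice. ∎

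### 6.2 Proofs for Section 3.2

In the lower bounds, $d$ denotes the dimension of $Z$, and $s$ is replaced by the largest even integer below it. Neither change affects the rates.

Let $\pi$ be a tuple of $s$ distinct indices in $\{1,\dots,d\}$, with range $S$, and let $z\in\{\pm1\}^s$. Let $\Delta=\Delta_{\pi,z}$ have entry $\rho z_az_b$ at $(\pi_a,\pi_b)$ for $a\ne b$, and zeros elsewhere. Here $\rho>0$ and $\rho s\to0$. Put $\tau=1/(\Lambda\sqrt m)$. With $T,Y_0$ independent standard normal, define
$$Z=\frac1{\sqrt3}\Big[\tau(T+Y_0)\mathbf 1_S+N(0,3I+\Delta)\Big],\qquad Y=Y_0+c_0T.\tag{8}$$
Write
$$\bar z=\sum_az_a,\qquad \kappa=\frac{\rho}{3-\rho+\rho s},\qquad q=\tau^2\mathbf 1_S^\top(3I+\Delta)^{-1}\mathbf 1_S=\frac{\tau^2(s-\kappa\bar z^2)}{3-\rho}.$$
Completing the square in $Y_0$ gives
$$\sigma^2=\frac1{1+q},\qquad\beta_1=c_0-\frac q{1+q},\qquad(\beta_Z)_{\pi_a}=\frac{\sqrt3\,\tau(1-\kappa\bar zz_a)}{(3-\rho)(1+q)},\tag{9}$$
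where the coefficient vector $\beta_Z$ of $Z$ vanishes off $S$. Choose $c_0$ so that $\beta_1=0$ when $\bar z=0$. The covariance of $(T,Z)$ differs from the identity only on $T$ and $S$, and by $o(1)$ in norm. These models therefore belong to $\mathcal P$.

The next theorem says that a protocol performs no better than one that carries little information about $z$.

**Theorem 6.1.** Suppose $d\ge n^{35}-1$ and
$$\rho^2(m+k+s^2)\ll1,\qquad1\le L\le n^2d,\qquad Ls^2\rho^2\ll d.$$
Let $\pi$ be uniform, and let $z$ be independent of $\pi$ with any law $\nu$. Let $\hat\theta$ be the output of a one-shot $B$-bit protocol on data from (8). Let $\mathcal B_{\pi,z}$ be closed balls whose centers and radii have $n^{O(1)}$ binary digits. Assume one of the following:

(i) $\rho^2sm\le1$;

(ii) the protocol is polynomial-time and Condition 2.3 holds.

Then there is a random variable $\theta'$, defined jointly with $(\pi,z)$, such that
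$$I(z;\theta'\mid\pi)\le kB/L,\qquad\mathbb P(\theta'\in\mathcal B_{\pi,z})=\mathbb P(\hat\theta\in\mathcal B_{\pi,z})+o(1).$$

The proof gives each machine about $L$ false copies of $\Delta$, so that its message cannot favor the true one. These copies alone would be detected from pairs of columns. We add two further kinds of decoy that cancel their effect on pairs.

**Proof.** Let $\gamma=N(0,I_m)$. Write $\mathcal N(\Gamma)$ for a matrix with $m$ independent $N(0,\Gamma)$ rows.

*Step 1: candidate sets.* For each machine, let $A_j$ contain $S$, and contain each other index independently with probability $1/2$. Let $U_j\in\mathbb R^m$ hold the values of $T+Y_0$ on machine $j$. Except with negligible probability, $\tau\|U_j\|\le2/\Lambda$ and $D=|A_j|\ge d/4$.

Apply Lemma A.1 to each bit $\mathbf 1\{a\in A_j\}$, with $P=N(\tau U_j,I_m)$ and $Q=\gamma$. This produces a matrix $V_j$ from $A_j$ and $U_j$ alone. Up to negligible total variation, the design of machine $j$ can be generated as $(V_j+W_j)/\sqrt3$, with an independent $W_j=\mathcal N(2I+\Delta)$.

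Let $\Pi_j$ be the orthogonal projection onto vectors that are supported on $A_j$ and sum to zero. Then
$$\|\Pi_j\Delta\Pi_j-\Delta\|_F\le3\|\Delta\|\sqrt{s/D}.$$
By Pinsker's inequality, replacing $\Delta$ by $\Pi_j\Delta\Pi_j$ on every machine costs $O(\sqrt{ns/d})=o(1)$ in total variation.

*Step 2: three kinds of decoy.* By Mehler's formula, two standard Gaussian vectors with coordinatewise correlation $r$ have density $1+\mathcal K_r$ with respect to $\gamma\otimes\gamma$, where $\mathcal K_r=\sum_{i\ge1}r^i\mathcal H_i$. Here $\mathcal H_i$ is the kernel of the projection onto Hermite polynomials of degree $i$. Put $\mathcal E_r=(\mathcal K_r+\mathcal K_{-r})/2$ and
$$\eta=1/\Lambda,\qquad\varrho=\rho/\eta^2,\qquad g=n^8,\qquad\alpha=1/(16g\varrho^2).$$
A decoy is one of the following collections of columns. In each of them, every single column has law $\gamma$.

1. A *spike* is $\mathcal N(I_s+\rho(z'z'^\top-I_s))$, with a fresh $z'\sim\nu$. Its weight is $w_1=1$.
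2. A *pair* is two Gaussian columns with correlation $-\rho z'_az'_b$, for a fresh $z'\sim\nu$ and a uniform pair $a<b$. Its weight is $w_2=\binom s2$.
3. A *group* is $\sqrt{1-\eta^2}\,\mathcal N(I_g)+\eta G$, with $G$ from Lemma A.2. Its weight is $w_3=s(s-1)/\big(\alpha\binom g2\big)$.

We have $w_3\le64s^2\varrho^2/g$, and so
$$Lw_3g/d\ll1.\tag{10}$$

*Step 3: the effect of one decoy.* Let $f:(\mathbb R^m)^D\to[0,1]$, computed by a circuit of polynomial size in case (ii). Start from independent $\gamma$ columns. Let $\mathrm{Adv}_i$ be the change in $\mathbb Ef$ when a decoy of kind $i$ is placed at uniformly random distinct positions. We claim that
$$\Big|\sum_iw_i\mathrm{Adv}_i\Big|\le C\Big(\frac{w_3g}{kd}+\frac{w_3g^3+n^{13}}{d^{3/2}}\Big).\tag{11}$$

We may symmetrize $f$ over column permutations. Its Hoeffding decomposition is $f=\sum_Af_{|A|}(x_A)$, where $f_l$ integrates to zero in each argument and $\sum_l\binom Dl\|f_l\|_2^2\le1$. Thus $\mathrm{Adv}_i$ is the sum of $\mathbb Ef_{|A|}(x_A)$ over nonempty sets $A$ of decoy columns. Singletons contribute zero.

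For $|A|=2$, spikes and pairs have total weighted contribution
$$\tbinom s2\langle f_2,\mathcal K_\rho+\mathcal K_{-\rho}\rangle=s(s-1)\langle f_2,\mathcal E_\rho\rangle.$$
The Gaussian smoothing in a group is a self-adjoint contraction of $L^2$ that turns $\mathcal E_\varrho$ into $\mathcal E_{\eta^2\varrho}=\mathcal E_\rho$. By Lemma A.2, groups contribute
$$-s(s-1)\langle f_2,\mathcal E_\rho\rangle+O(w_3g\|f_2\|_2/k).$$
The main terms cancel, and $\|f_2\|_2\le C/d$.

It remains to treat $|A|\ge3$. Any $l$ columns of a group have density at most $2^l$, so its remaining terms sum to at most
$$\sum_{l\ge3}\binom gl2^l\binom Dl^{-1/2}\le\sum_{l\ge3}\Big(\frac{2g}{\sqrt D}\Big)^l\le\frac{Cg^3}{d^{3/2}}.$$
Given its signs, $l$ columns of a spike have covariance $I+\Gamma$ with $\|\Gamma\|_F\le\rho l$. Their density has squared $L^2$ norm $\det(I-\Gamma^2)^{-m/2}\le e^{m\rho^2l^2}$. In case (i) this is at most $4^l$, and the same calculation bounds the remaining spike terms by $Cs^3d^{-3/2}$.

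In case (ii), take $N$ from Lemma A.3 and define, on $N$ columns,
$$\mathcal R(x)=\sum_{A\subseteq\{1,\dots,N\},\ |A|\ge3}f_{|A|}(x_A).$$
The remaining spike terms equal the mean of $\mathcal R$ when a spike is placed among these columns. With no spike, $\mathbb E\mathcal R^2\le(N/D)^3$.

The function $\mathcal R$ is $\mathbb E[f\mid x]$ minus its components of orders $0$, $1$ and $2$. Hence $|\mathcal R|\le3N^2$, and $\mathcal R$ is a linear combination of $O(N^2)$ conditional expectations of $f$. Monte Carlo simulation computes it to within $d^{-2}$ in polynomial time, with negligible failure probability. Apply Lemma A.3 to this approximation of $|\mathcal R|/(3N^2)$, truncated at one. It gives
$$\mathbb E_{\rm spike}|\mathcal R|\le n^8\big((N/D)^{3/2}+d^{-2}\big)+2d^{-2}\le n^{13}d^{-3/2}.$$
This proves (11).

*Step 4: adding many decoys.* Conditionally on its kind, positions, signs and $G$, a decoy placed in $A_j$ among independent $\gamma$ columns has the form $\mathcal N(I_{A_j}+\Gamma)+H$. For spikes and pairs, $H=0$ and $\Gamma$ holds the correlations. For groups, $H$ is $\eta G$ and $\Gamma$ is $-\eta^2I$, both at the chosen positions.

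Let $w=w_1+w_2+w_3$. Give each machine $L'=\lceil Lw\rceil$ independent decoys $(\Gamma_{ji},H_{ji})$ at uniform positions in $A_j$, with kinds drawn in proportion to their weights. Define
$$W_j^{(l)}=\mathcal N\Big(2I+\Pi_j\Big(\Delta+\sum_{i\le l}\Gamma_{ji}\Big)\Pi_j\Big)+\sum_{i\le l}H_{ji}\Pi_j.\tag{12}$$
Set $W_j^{(l)}=0$ if $D<d/4$ or if this covariance is not positive semidefinite.

The matrices $\Pi_j\Gamma_{ji}\Pi_j$ have norm at most $\eta^2$. The means of spikes and pairs cancel, so every partial sum has mean of norm at most $2Lw_3\eta^2g/D\ll1$. By permutation symmetry, $\mathbb E(\Pi_j\Gamma_{ji}\Pi_j)^2$ is a multiple of $\Pi_j$. Taking traces bounds the variance of the sum by
$$v=\frac{L'\,\mathbb E\|\Gamma_{j1}\|_F^2}{D-1}\le\frac{CLs^2\rho^2}d\ll1.$$
The matrix Bernstein inequality (Tropp, 2012) bounds the probability of a deviation $1/4$ by $2d\exp\{-c/(v+\eta^2)\}$, which is negligible. So we may assume that all partial sums have norm at most $1/2$.

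On this event the covariance in (12) dominates $\Pi_j$. Hence $W_j^{(l)}$ can be written as $\Xi\Pi_j$ plus a conditionally independent remainder, where $\Xi=\mathcal N(I_{A_j})$. Placing one random decoy in $\Xi$ produces the law of $W_j^{(l+1)}$.

Pass from $l=0$ to $l=L'$ one decoy and one machine at a time. At each step, fix all randomness except $\Xi$. The indicator that the output lies in $\mathcal B_{\pi,z}$ is then a function $f(\Xi)$. In case (ii) it is a circuit of polynomial size, with the fixed quantities built in. By (11), the total change in the success probability is, up to a negligible term, at most
$$CkL\Big(\frac{w_3g}{kd}+\frac{w_3g^3+n^{13}}{d^{3/2}}\Big)\le C\,\frac{Lw_3g}d\Big(1+\frac{n^{17}}{\sqrt d}\Big)+\frac{Cn^{16}}{\sqrt d}.$$
This tends to zero by (10). Let $\theta'$ be the output when every machine uses $W_j^{(L')}$.

*Step 5: the information bound.* Machine $j$ now has $J_j\sim\mathrm{Bin}(L',1/w)$ spike decoys. Insert $(\pi,z)$ into their list at a uniform slot $I_j\in\{0,\dots,J_j\}$. Given $A_j$, the tuple $\pi$ is uniform in $A_j$. So, given $A_j$ and $J_j$, the entries of the list are i.i.d. and independent of $I_j$. By (12), the data of machine $j$ can be generated from $A_j$ and this list without knowing $I_j$.

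Let $\Omega_j$ consist of the seed, $A_j$, $J_j$ and the positions in the list. Let $\Omega$ collect all $\Omega_j$ and $I_j$. Then $\Omega$ determines $\pi$ and is independent of $z$. The messages $\mathsf M_j$ are independent given $(\Omega,z)$, so
$$I(z;\theta'\mid\pi)\le I(z;\mathsf M_1,\dots,\mathsf M_k\mid\Omega)\le\sum_jI(z;\mathsf M_j\mid\Omega).$$
Given $\Omega$, the joint law of $\mathsf M_j$ and the $J_j+1$ sign vectors in the list depends only on $\Omega_j$. These sign vectors are independent, so their mutual informations with $\mathsf M_j$ sum to at most $B\log2$. Since $I_j$ is uniform given $\Omega_j$,
$$I(z;\mathsf M_j\mid\Omega)\le B\,\mathbb E\frac1{J_j+1}\le\frac{Bw}{L'}\le\frac BL.\qquad∎$$

**Proof of Theorem 3.2.** Let $\nu$ put mass $1/2$ on a fixed vector with $\bar z=0$ and mass $1/2$ on $z=\mathbf 1$. By (9), $\beta_1=0$ in the first case, and $\beta_1=\delta_n\asymp\tau^2\rho s^2$ in the second. Take $L=n^\epsilon kd$ for a small $\epsilon>0$.

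For (a), take $\rho^2=n^{-2\epsilon}\min\{1/(s^2k),\ 1/(sm)\}$. Case (i) of Theorem 6.1 applies, and
$$n\delta_n^2\asymp\Lambda^{-4}n^{-2\epsilon}\min\{ks^2/n,\ k^3s^3/n^2\}\gg1$$
if $\epsilon$ is small enough.

For (b), take $\rho^2=n^{-2\epsilon}/(s^2k)$. Since $m\ll s^2$, case (ii) applies, and $n\delta_n^2\asymp\Lambda^{-4}n^{-2\epsilon}ks^2/n\gg1$.

In both cases let $\mathcal B_{\pi,z}$ consist of the correct decision. Since $kB/L\to0$, Pinsker's inequality shows that $\theta'$ is correct with probability $1/2+o(1)$. The same therefore holds for $\hat\theta$, so its two average error probabilities sum to $1-o(1)$. ∎

### 6.3 Proofs for Section 4

**Proof of Theorem 4.1.** Parts (a) and (c) follow from Lemma B.1, applied to the regression of $Y$ on $X$ with $r=\min\{s,\lfloor B/(d\Lambda^2)\rfloor\}$.

For (b), the term $s/n$ is the classical full-sample bound, given by Fano's inequality on an $s$-dimensional submodel. It dominates when $B>sd$, so assume $B\le sd$. Let $\psi'$ be the minimum in the definition of $\psi_n$, and assume $\epsilon<1$. Take
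$$\rho^2=n^{-\epsilon/2}\min\Big\{\frac1m,\ \frac1{s^2},\ \frac d{skB}\Big\},\qquad L=\frac{n^{\epsilon/4}kB}s.$$
Case (ii) of Theorem 6.1 applies. Moreover, $kB/L=o(s)$ and $\tau^2\rho^2s^3=\Lambda^{-2}n^{-\epsilon/2}\psi'$.

Let the $z_a$ be independent with $\mathbb P(z_a=1)=3/4$. For a small constant $c$, let $\mathcal B_{\pi,z}$ be the ball of squared radius $c\tau^2\rho^2s^3$ about the coefficient vector (9), rounded to polynomially many digits.

Fix $\pi$. If $z$ and $z'$ have the same sum $\bar z\ge s/4$, then by (9) their coefficient vectors have squared distance at least $c'\tau^2\rho^2s^2$ times their Hamming distance. So for any point $\theta$ and any such value of $\bar z$, the vectors $z$ with $\theta\in\mathcal B_{\pi,z}$ lie in a Hamming ball of radius $s/100$. Such a ball has at most $e^{0.06s}$ points. Hence
$$\nu\{z:\theta\in\mathcal B_{\pi,z}\}\le\nu(\bar z<s/4)+(s+1)e^{0.06s}(3/4)^s\le e^{-c''s}.$$
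Fano's inequality now gives
$$\mathbb P(\theta'\in\mathcal B_{\pi,z})\le\frac{kB/L+\log2}{c''s}\to0.$$
By Theorem 6.1, $\mathbb P(\hat\beta\in\mathcal B_{\pi,z})\to0$ as well. ∎

## Appendix A. Auxiliary Lemmas for Inference

The first lemma is a rejection kernel, as in Ma and Wu (2015) and Brennan et al. (2018).

**Lemma A.1.** Let $P$ have a density with respect to $Q$, and put $\delta=P(dP/dQ>2)$. There is a random map on $\{0,1\}$ that sends $1$ to $P$ and sends a fair bit to within total variation $\delta$ of $Q$.

**Proof.** Send $0$ to the normalization of $(2Q-P)_+$, which can be sampled by rejection from $Q$. The negative part of $2Q-P$ has mass at most $\delta$. ∎

Gaussian and chi-squared tail bounds make $\delta$ negligible in the two cases we use. The first is a shift of a standard Gaussian by a vector of norm at most $2/\Lambda$. The second is $P=N(0,(\frac12-\rho)I_m)$ and $Q=N(0,\frac12I_m)$ with $\rho^2m\ll1$.

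**Lemma A.2.** With the parameters of Step 2, there are random columns $G_1,\dots,G_g$, each with law $\gamma$, such that any $l$ of them have density at most $2^l$ with respect to $\gamma^{\otimes l}$. For every symmetric $f\in L^2(\gamma\otimes\gamma)$ that integrates to zero in each argument,
$$\Big|\sum_{a<b}\mathbb Ef(G_a,G_b)+\alpha\binom g2\langle f,\mathcal E_\varrho\rangle\Big|\le\frac{Cg\|f\|_2}k.$$

**Proof.** Draw independent $x_a,x'_a\sim\gamma$ for $a\le g$. For a kernel $f$, put
$$(\mathsf Df)_{ab}=f(x_a,x_b)-f(x_a,x'_b)-f(x'_a,x_b)+f(x'_a,x'_b).$$
Let $\Psi$ have zero diagonal and off-diagonal entries $\alpha(\mathsf D\mathcal E_\varrho)_{ab}$. We first show that $\Psi$ is close to a matrix of norm at most $1/2$.

The integral operator with kernel $g\alpha\,\mathsf D\mathcal E_\varrho$ has nonzero eigenvalues $2g\alpha\varrho^i=\varrho^{i-2}/8$ for $i=2,4,\dots$, with multiplicities at most $m^i$. The kernel $\mathcal H_i$ is a polynomial of degree $2i$ with $L^2$ norm at most $m^{i/2}$. Gaussian hypercontractivity gives $\|\mathcal H_i\|_8\le7^im^{i/2}$, and hence $\|g\Psi_{ab}\|_8\le Cm$.

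For $l\in\{6,7,8\}$, expand $\operatorname{tr}\Psi^l$ over closed walks. The walks with distinct vertices give the trace of the $l$th power of the operator, which is $O(m^2)$, times $1+O(1/g)$. The other $O(g^{l-1})$ walks contribute $O(m^8/g)$, by Hölder's inequality. The polynomial $p(x)=x^6(x-1/8)^2$ vanishes at the top eigenvalue of the operator. Since $\varrho^2(m+k)\ll1$,
$$\mathbb E\operatorname{tr}p(\Psi)\le\sum_{i\ge4}m^i\varrho^{6(i-2)}+\frac{Cm^8}g\le\frac C{k^2}.$$
Clip the eigenvalues of $\Psi$ to $[-1/4,1/4]$ and then set the diagonal to zero. The resulting matrix $\Psi'$ satisfies
$$\|\Psi'\|\le\tfrac12,\qquad\mathbb E\|\Psi-\Psi'\|_F^2\le C\,\mathbb E\operatorname{tr}p(\Psi)\le C/k^2.$$

We now use the rounding of Krivine (1979). The entrywise sine $\sin(\frac\pi2\Psi')$ has norm at most $\sinh(\pi/4)<1$, so $I-\sin(\frac\pi2\Psi')$ is a correlation matrix. The signs $\sigma_a$ of a Gaussian vector with this correlation have conditional mean zero and conditional correlations $-\Psi'_{ab}$. Put $G_a=x_a$ if $\sigma_a=1$, and $G_a=x'_a$ otherwise.

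The marginals are $\gamma$. The density bound holds because $l$ columns arise from one of $2^l$ possible selections. Finally,
$$\sum_{a<b}\mathbb Ef(G_a,G_b)=-\frac14\sum_{a<b}\mathbb E\big[\Psi'_{ab}(\mathsf Df)_{ab}\big].$$
With $\Psi$ in place of $\Psi'$, the right side equals $-\alpha\binom g2\langle f,\mathcal E_\varrho\rangle$, because the cross terms vanish. The Cauchy–Schwarz inequality bounds the difference by $Cg\|f\|_2/k$. ∎

The next lemma turns constant-error hardness into a multiplicative bound. Amplification by embedding a smaller graph follows Hirahara and Shimizu (2024). Removing the low-order part of a test before amplifying, as in Step 3, follows Nagda and Raghavendra (2025). The rotation is from Brennan et al. (2018) and Brennan and Bresler (2019).

**Lemma A.3.** Assume Condition 2.3 and $\rho^2(m+s^2)\ll1$. There is $N\in[s,n^3]$ with the following property. Let $\mathbb E_0$ refer to $N$ independent $\gamma$ columns. Let $\mathbb E_z$ refer to the same columns with a spike with signs $z$ at uniform positions. Uniformly over $z$ and over randomized circuits $\Phi$ of a given polynomial size with values in $[0,1]$,
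$$\mathbb E_z\Phi\le n^8\,\mathbb E_0\Phi+\text{negligible}.$$

**Proof.** Put $K=\lceil\max\{s,\sqrt m\}\rceil$, and fix $\epsilon\in(0,1)$ with $\rho K\le n^{-\epsilon}$. Put $N=\lceil K^2n^{\epsilon/2}\rceil$ and $N_0=\lceil K^2n^{\epsilon/4}\rceil$.

*Graphs.* Consider a $[0,1]$-valued circuit of polynomial size on graphs with $2N+1$ vertices. Let $p_0$ be its mean on a random graph, and $p_1$ its mean when a clique of size $2K+1$ is added. We claim that $p_1\le np_0+\text{negligible}$.

Otherwise $p_1>np_0+n^{-C}$ along a subsequence. Symmetrize the circuit by relabeling the vertices at random. For a graph on $N_0$ vertices, let $\bar\Phi$ be the mean output after extending it to $2N+1$ vertices with fair edges. With no clique, Markov's inequality gives $\mathbb P(\bar\Phi\ge p_1/4)\le4/n$.

Now fix a clique in the large graph, and tilt the uniform law of the other edges by the mean output divided by $p_1$. The tilted law has relative entropy at most $\log(1/p_1)\le C\Lambda$. Keep the clique and a random set of other vertices, $N_0$ in all. Each free edge survives with probability at most $N_0/N$. Shearer's inequality therefore bounds the mean relative entropy of the restricted law by $C\Lambda N_0/N\to0$. By symmetry, every restriction has density $\bar\Phi/p_1$. Pinsker's inequality shows that $\bar\Phi/p_1\to1$ in probability when the clique is present.

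Estimating $\bar\Phi$ by simulation and comparing it with $p_1/2$ thus detects a clique of size $2K+1$ on $N_0$ vertices. This contradicts Condition 2.3 and proves the claim.

*From graphs to spikes.* Split the vertices into one special vertex, $N$ row vertices and $N$ column vertices. Apply these steps.

1. Apply Lemma A.1 to each edge indicator between a row and a column, with $P=N(1/\Lambda,1)$ and $Q=N(0,1)$.
2. Multiply on the left by a Haar orthogonal matrix and by $a=\Lambda\sqrt{\rho\chi^2_N/K}$. Add independent $N(0,\frac12-a^2)$ noise to each entry and keep the first $m$ rows. We have $a^2\le1/2$ except with negligible probability.
3. Add to each column the output of Lemma A.1 on its edge indicator with the special vertex, with $P=N(0,(\frac12-\rho)I_m)$ and $Q=N(0,\frac12I_m)$.
4. Keep each column with probability $s/K$, and otherwise replace it by a fresh $\gamma$ column. Negate each column with probability equal to the fraction of negative entries of $z$.

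With no clique, the output consists of independent $\gamma$ columns, up to negligible total variation.

Suppose instead that the clique consists of the special vertex, $K$ rows and $K$ columns. After step 3, up to negligible error, the clique columns are $\sqrt\rho\,\xi+N(0,(1-\rho)I_m)$ for a common $\xi\sim\gamma$. The other columns are independent with law $\gamma$. If step 4 keeps exactly $s$ clique columns and negates the right number of them, the output has the law of $\mathbb E_z$.

Each required count is a mode of its hypergeometric or binomial law. All these events therefore occur together with probability at least
$$\frac{2K+1}{2N+1}\cdot\frac1{(2K+1)(K+1)(s+1)}\ge n^{-7}.$$
Since $\Phi\ge0$, applying the claim for graphs to $\Phi$ composed with this map proves the lemma. ∎

The real arithmetic in this reduction and in Steps 3 and 4 is carried out with polynomially many digits, as in Ma and Wu (2015). The continuous variables that are rounded or used for rejection have polynomially bounded densities. With enough extra digits, the outcome changes with negligible probability.

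## Appendix B. Auxiliary Lemmas for Estimation

Let $R=Z^\top\varphi+\xi$, where $\varphi$ is $2s$-sparse and $Z\sim N(0,\Sigma)$, with the eigenvalues of $\Sigma$ in $[1/2,2]$. The noise $\xi$ is centered Gaussian, has bounded variance and is independent of $Z$. Recall that $\omega=\Lambda^2\sqrt{s/m}$ and $\zeta=\Lambda^2/\sqrt n$.

Keeping the $2s$ largest entries of a vector $x$ gives an estimate within $2\|x-\varphi\|_{(4s)}$ of $\varphi$. To see this, restrict to the union of the two supports, where the truncation is at least as close to $x$ as $\varphi$ is. We also use two standard facts, each valid on a block with probability at least $1-n^{-2}$.

**(F1)** The Lasso has error $O(\sqrt{s\log d/m_1})$ (Bickel et al., 2009; Raskutti et al., 2010). Its truncation $\hat\varphi_j$ is therefore within $\omega$ of $\varphi$.

**(F2)** If two fixed subsets of the unit ball have Gaussian widths at most $w\in[\sqrt{\log d},\sqrt{m_1}]$, then $|u^\top(\hat\Sigma_j-\Sigma)v|\le Cw/\sqrt{m_1}$ for all $u$ in the first and $v$ in the second. This follows by polarization from the deviation inequality of Liaw et al. (2017). Vectors with $\|u\|_1\le\sqrt t$ have width $O(\sqrt{t\log d})$. By the Sudakov–Fernique inequality, a Lipschitz map multiplies widths by at most its Lipschitz constant.

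**Lemma B.1.** Using two auxiliary blocks per machine, the center can compute a $2s$-sparse $\bar\varphi$ with $\|\bar\varphi-\varphi\|^2\lessapprox s/n+\delta$ in each of these cases:

(a) $\delta=\min\{s^3/m^2,\ s/m\}$, in polynomial time, from $O(d)$ numbers per machine;

(b) $\delta=s^2/(nr)$ for an integer $1\le r\le s$, in polynomial time, from $O(rd)$ numbers per machine;

(c) $\delta=s^2/m^2$, from $O(d)$ numbers per machine.

**Proof.** The first block gives $\hat\varphi_j$, and $\hat\varphi_1$ already achieves $s/m$. On the second block $(\mathbf Z_j,\mathbf R_j)$, put $u_j=\mathbf Z_j^\top(\mathbf R_j-\mathbf Z_j\hat\varphi_j)/m_1$. For matrices $M_j$ that depend only on $\mathbf Z_j$,
$$\tilde\varphi:=\operatorname{avg}_j(\hat\varphi_j+M_ju_j)=\varphi+\underbrace{\operatorname{avg}_j(I-M_j\hat\Sigma_j)(\hat\varphi_j-\varphi)}_{b}+\underbrace{\operatorname{avg}_jM_j\mathbf Z_j^\top\boldsymbol\xi_j/m_1}_{W}.\tag{13}$$
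Given the designs, $W$ is centered Gaussian with covariance $\operatorname{Var}(\xi)(km_1)^{-1}\operatorname{avg}_jM_j\hat\Sigma_jM_j^\top$. If each $M_j\hat\Sigma_jM_j^\top$ has diagonal at most $4$, then $\|W\|_\infty\lessapprox n^{-1/2}$.

For (a), impose this diagonal bound, and require every entry of $I-M_j\hat\Sigma_j$ to be at most $\Lambda^2/\sqrt m$ in magnitude. This is the convex program of Javanmard and Montanari (2014), as used by Battey et al. (2015) and Lee et al. (2017). By (F2), $\Sigma^{-1}$ is feasible. Then $\|b\|_\infty\lessapprox s/m$, and we truncate $\tilde\varphi$.

For (c), impose (5) with $t=4s$ instead. Again $\Sigma^{-1}$ is feasible, and now $\|b\|_{(4s)}\lessapprox s/m$.

For (b), the estimate $\hat\varphi_1$ suffices if $kr<\Lambda^2s$. Otherwise machine $j$ sends $\hat\varphi_j$, $u_j$ and $r$ rows of $\mathbf Z_j$, whose sample covariance we call $\tilde\Sigma_j$. Put
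$$\mathcal G(x)=\operatorname{avg}_j\big[u_j-\tilde\Sigma_j(x-\hat\varphi_j)\big].$$
Given the first blocks, $\mathcal G(\varphi)$ has mean zero. Bernstein's inequality gives $\|\mathcal G(\varphi)\|_\infty\le\lambda_0:=\zeta+\Lambda\omega/\sqrt{kr}$ with high probability.

The center minimizes $\|x\|_1$ subject to $\|\mathcal G(x)\|_\infty\le\lambda_0$. The error $e$ of the minimizer satisfies $\|e\|_1\le C\sqrt s\|e\|$ and $\|\operatorname{avg}_j\tilde\Sigma_je\|_\infty\le2\lambda_0$. The $kr$ pooled rows satisfy the restricted eigenvalue condition (Raskutti et al., 2010), so $c\|e\|^2\le2\lambda_0\|e\|_1$. Hence $\|e\|^2\le Cs\lambda_0^2\lessapprox s/n+s^2/(nr)$, and truncation completes the proof. ∎
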